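Claude

*Autonomous unpublished manuscript*

TECHNICAL NOTE

# An Elementary Proof of Bauschke's Duality Theorem for Finite Intersections of Convex Sets

**Abstract.** Bauschke settled a conjecture of Deutsch, Li, and Swetits with a duality theorem for minimizing a convex, lower semicontinuous function $f$ over a finite intersection of closed convex sets in a real Hilbert space. The assumptions are that the intersection meets the interior of the domain of $f$ and that the conjugate of $f$ is finite near the origin. We derive the whole theorem from the projection theorem and the uniform boundedness principle. The proof uses no duality or minimax theorem, no biconjugation, and no subdifferential calculus. The dual vectors are scaled projection residuals at a minimizer of a quadratic penalty function.

**Key Words.** Convex optimization, duality, projections, quadratic penalty.

## 1. Introduction

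Deutsch, Li, and Swetits (Ref. 1, Theorem 3.1) related a convex minimization problem to two dual problems, and conjectured that their differentiability assumption could be removed. Bauschke answered with the following result.[^1]

**Theorem 1.1.** See Ref. 2, Theorem 2.1. Let $C_1,\dots,C_m$ be closed convex subsets of a real Hilbert space $X$, with intersection $C$. Let $f:X\to\mathbb R\cup\{+\infty\}$ be convex and lower semicontinuous, with

$$C\cap\operatorname{int}(\operatorname{dom}f)\ne\varnothing,\qquad 0\in\operatorname{int}(\operatorname{dom}f^*).$$

Put $\varphi(z):=\inf_{x\in X}[f(x)+\langle x,z\rangle]$, and define

$$
\begin{aligned}
&\text{(OP1)} &\alpha&:=\inf_{x\in C}f(x),\\
&\text{(OP2)} &\beta&:=\sup_{z\in X}q(z), & q(z)&:=\varphi(z)-\sigma_C(z),\\
&\text{(OP3)} &\gamma&:=\sup_{y\in X^m}Q(y), & Q(y)&:=\varphi\Big(\sum_i y_i\Big)-\sum_i\sigma_{C_i}(y_i).
\end{aligned}
$$

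Then $\alpha=\gamma$, and both (OP1) and (OP2) are solvable.[^2] Given any solution $\bar x$ of (OP1), problem (OP3) is solvable exactly when

$$0\in\partial f(\bar x)+\sum_i N_{C_i}(\bar x).\tag{1}$$

For every solution $y$ of (OP3), the sum $\sum_i y_i$ solves (OP2), and $y_i\in N_{C_i}(\bar x)$ for all $i$.

The proof in Ref. 2 recasts (OP3) as a primal problem in a product space and identifies its dual with (OP1) by biconjugation. It applies the Fenchel duality theorem and the associated optimality conditions twice, once to this pair and once to (OP1) and (OP2). One can also approach $\alpha=\gamma$ through a minimax theorem, or through lower semicontinuity of an infimal convolution of conjugates (compare Ref. 3, Theorem 3.2). These routes likewise rest on general duality theory. Ref. 2 reports related independent work by Singer (Ref. 4), which we have not consulted.

We replace this theory by one computation. Let $\rho$ be the sum of the squared distances to the sets $C_i$. If $x$ minimizes $f+(n/2)\rho$, then $f(x)+n\rho(x)$ *is a value of the dual objective* $Q$. Hence the nested sets $\{f+n\rho\le\gamma\}$ are nonempty, and a common point both solves (OP1) and closes the duality gap.

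The ingredients have a long history. Quadratic penalties go back to Courant (Ref. 5). Their use to produce multipliers and dual feasible points is found in Fiacco and McCormick, Beltrami, and McShane (Refs. 6–8). Closest in method are Zhang and Huang (Ref. 9) and Ernst and Volle (Ref. 10), who obtain zero duality gaps from penalties for invex and conic convex programs, respectively, and Haeser and Santos (Ref. 11), who combine penalties with projections onto cones to prove a multiplier rule. Our contribution is the resulting short proof of Theorem 1.1.

[^1]: We write $\sigma_S(z):=\sup_{c\in S}\langle c,z\rangle$ and $g^*(u):=\sup_{x\in X}[\langle x,u\rangle-g(x)]$. For $x\in S$, the relation $z\in N_S(x)$ means that $\sigma_S(z)=\langle x,z\rangle$. For $x\in\operatorname{dom}f$, the relation $u\in\partial f(x)$ means that $x$ minimizes $f-\langle\cdot,u\rangle$. Sums run over $i=1,\dots,m$.

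[^2]: In Ref. 2, (OP2) is written as a maximum, so we count its solvability as part of the theorem.

## 2. New Proof

We need three standard facts. Only the projection theorem and the uniform boundedness principle are quoted without proof.

**(i) Projections.** If $S\subseteq X$ is nonempty, closed, and convex, and $x\in X$, then $S$ has a point $p$ nearest to $x$, and $\langle c-p,x-p\rangle\le0$ for all $c\in S$.

**(ii) Nested Sets.** Nonempty bounded closed convex sets $K_1\supseteq K_2\supseteq\cdots$ in $X$ have a common point. Consequently, a proper, convex, lower semicontinuous function $g$ with bounded sublevel sets has a minimizer.

Indeed, let $z_n$ be the point of $K_n$ nearest to $0$. By (i), $\|z_k-z_n\|^2\le\|z_k\|^2-\|z_n\|^2$ for $k\ge n$. The norms are thus nondecreasing and bounded, so $(z_n)$ is Cauchy, and its limit lies in every $K_n$. For the consequence, take $K_n=\{g\le r_n\}$, with real numbers $r_n$ decreasing strictly to $\inf g$.

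**(iii) Bounded Sublevel Sets (Moreau–Rockafellar).** If $g^*$ is finite near $0$, then $\{g\le r\}$ is bounded for each $r\in\mathbb R$.

Indeed, $\langle x,u\rangle\le r+g^*(u)$ on this set. So $\langle\cdot,u\rangle$ is bounded above there for all small $u$, and by scaling for all $u\in X$. By the uniform boundedness principle, any set with this property is bounded.

The next statement contains Theorem 1.1 and shows where its interior point is used.

**Theorem 2.1.** In the setting of Theorem 1.1, weaken the assumption $C\cap\operatorname{int}(\operatorname{dom}f)\ne\varnothing$ to $C\cap\operatorname{dom}f\ne\varnothing$, and keep the others.

(a) Problem (OP1) is solvable, and $\alpha=\beta=\gamma\in\mathbb R$.

(b) Let $\bar x$ be any solution of (OP1). Then $y\in X^m$ solves (OP3) if and only if

$$-\sum_i y_i\in\partial f(\bar x)\quad\text{and}\quad y_i\in N_{C_i}(\bar x)\ \text{ for all } i.\tag{2}$$

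In that case, $\sum_i y_i$ solves (OP2). In particular, (OP3) is solvable exactly when (1) holds.

(c) If $C\cap\operatorname{int}(\operatorname{dom}f)\ne\varnothing$, then (OP2) is solvable.

**Proof.** We take the assertions in order.

**Part 1. Closing the Gap.** For $y\in X^m$, $z\in X$, and $x\in C$, the definitions give

$$Q(y)\le q\Big(\sum_i y_i\Big),\qquad q(z)\le f(x),\tag{3}$$

because $\sigma_C(\sum_i y_i)\le\sum_i\sigma_{C_i}(y_i)$ and $\langle x,z\rangle\le\sigma_C(z)$. Hence $\gamma\le\beta\le\alpha<+\infty$.

The function $\rho:=\sum_i\operatorname{dist}(\cdot,C_i)^2$ is convex, continuous, and nonnegative, and its zero set is $C$. Fix an integer $n\ge1$. By (iii), $f$ has bounded sublevel sets. So does the larger function $f+(n/2)\rho$, which therefore has a minimizer $x\in\operatorname{dom}f$ by (ii). Let $p_i$ be the point of $C_i$ nearest to $x$, and put

$$y_i:=n(x-p_i),\qquad s:=\sum_i y_i.$$

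Let $x+h\in\operatorname{dom}f$ and $0<t<1$. Compare the minimizer $x$ with $x+th$. Since $f$ is convex and $p_i\in C_i$,

$$f(x)+\frac n2\sum_i\|x-p_i\|^2\le f(x)+t\,[f(x+h)-f(x)]+\frac n2\sum_i\|x+th-p_i\|^2.$$

Expanding the squares, dividing by $t$, and letting $t\downarrow0$, we get $0\le f(x+h)-f(x)+\langle h,s\rangle$. This says that $\varphi(s)=f(x)+\langle x,s\rangle$. Also, $\sigma_{C_i}(y_i)=\langle p_i,y_i\rangle$ by (i). Therefore,

$$Q(y)=f(x)+\sum_i\langle x-p_i,y_i\rangle=f(x)+n\rho(x).\tag{4}$$

Since $Q(y)\le\gamma$, it follows that $\gamma$ is finite and that

$$K_n:=\{w\in X: f(w)+n\rho(w)\le\gamma\}$$

is nonempty. The sets $K_n$ are closed, convex, and decreasing, and they lie in the bounded set $\{f\le\gamma\}$. By (ii), they have a common point $w$. The bound $n\rho(w)\le\gamma-f(w)$ for all $n$ forces $\rho(w)=0$, that is, $w\in C$. Thus $\alpha\le f(w)\le\gamma$, which proves (a).

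**Part 2. Solutions of (OP3).** Let $\bar x$ solve (OP1), so that $f(\bar x)=\gamma$. For any $y\in X^m$, with $s:=\sum_i y_i$, we have the usual splitting of the gap,

$$\gamma-Q(y)=\big[f(\bar x)+\langle\bar x,s\rangle-\varphi(s)\big]+\sum_i\big[\sigma_{C_i}(y_i)-\langle\bar x,y_i\rangle\big].$$

Every bracket lies in $[0,+\infty]$. By definition, the first vanishes exactly when $-s\in\partial f(\bar x)$, and the one indexed by $i$ vanishes exactly when $y_i\in N_{C_i}(\bar x)$. Hence $Q(y)=\gamma$ is equivalent to (2). In that case, (3) gives $q(s)\ge\gamma=\beta$, so $s$ solves (OP2). Condition (1) says precisely that some $y$ satisfies (2). This proves (b).

**Part 3. Solvability of (OP2).** Let $x_0\in C\cap\operatorname{int}(\operatorname{dom}f)$. The function

$$g(z):=-q(z)=\sup_{c\in C,\ x\in\operatorname{dom}f}\,[\langle c-x,z\rangle-f(x)]$$

is convex and lower semicontinuous, being a supremum of continuous affine functions. It is proper, since $g(0)=f^*(0)$ is finite. For all small $u$, the choice $c=x_0$, $x=x_0-u$ gives $g\ge\langle u,\cdot\rangle-f(x_0-u)$, and so $g^*(u)\le f(x_0-u)<+\infty$. By (iii) and (ii), $g$ has a minimizer, which solves (OP2). □

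**Remark 2.1.** As noted in Ref. 2, the theorem covers the setting of the conjecture. There, $f$ is real-valued, convex, and lower semicontinuous, and $f(x)-\langle x,u\rangle\to+\infty$ as $\|x\|\to\infty$, for every $u\in X$. By (ii), each function $f-\langle\cdot,u\rangle$ has a minimizer. Hence $\operatorname{dom}f^*=\operatorname{dom}f=X$, and Theorem 1.1 applies whenever $C\ne\varnothing$.

**Remark 2.2.** The vectors $y=y^{(n)}$ built in Part 1 form a maximizing sequence for (OP3), even when that problem has no solution. Indeed, suppose that $Q(y^{(n)})\le r$ for some real $r$ and infinitely many $n$. By (4), the nested sets $\{f+n\rho\le r\}$ are all nonempty, and the end of Part 1 gives $r\ge\alpha=\gamma$.
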